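\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,float}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\Fit}{\mathrm{Fit}}

\title{Agnostic Sample Compression for Regression from Sauer's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of a theorem of Attias, Hanneke,
Kontorovich and Sadigurschi: for every $p\in[1,\infty]$, a class of
$[0,1]$-valued functions has an approximate agnostic compression scheme for
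the $\ell_p$ loss whose size is, up to logarithmic factors, the product of its
primal and dual fat-shattering dimensions. Earlier arguments depend on
covering-number or uniform convergence theorems for real-valued classes. Ours
imports only the binary Sauer--Shelah lemma and the finite minimax theorem, and
otherwise rests on one coin-tossing argument that is applied twice. The
resulting scheme works at an explicit scale, and its size contains no
logarithm of either dimension.
\end{abstract}

\section{Introduction}

A sample compression scheme \cite{LW} replaces a labeled sample by a few of its
examples and a few bits, from which a predictor that fits the whole sample can
be rebuilt. Moran and Yehudayoff \cite{MY} proved that for a binary class of
finite VC dimension, the amount retained need not grow with the sample. David,
Moran and Yehudayoff \cite{DMY} considered arbitrary labels, asking the
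predictor to compete with the best member of the class. For regression, Attias,
Hanneke, Kontorovich and Sadigurschi \cite{AHKS} showed that excess $\ell_p$
loss $\alpha$ is achievable for any class $\cF\subseteq[0,1]^\cX$ with size
\begin{equation}\label{eq:ahks}
 \tilde O\bigl(\fat(\cF,c\alpha/p)\cdot\fat^*(\cF,c\alpha/p)\bigr).
\end{equation}
Here $c>0$ is universal, the scale is $c\alpha$ when $p=\infty$, and $\tilde O$
suppresses polylogarithmic factors in the two dimensions and the inverse
scale.\footnote{A dimension equal to $0$ is read as $1$. The bound in
\cite{AHKS} has a further factor $1/\beta^2$, where $\beta\le1/2$ is a free
parameter of the boosting procedure, so \eqref{eq:ahks} implies it for every
$\beta$.}

\paragraph{Main results.}
We prove \eqref{eq:ahks} for all $p\in[1,\infty]$, with $c=1/7$
(Theorem~\ref{thm:main}). Our scheme is a variant of the one in \cite{AHKS}: it
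stores rounded values of a near-optimal function instead of rounded residuals.

The proof never approximates a real-valued class by a finite cover. We count
only those patterns in which a function is, at every point considered, either
clearly near a target or clearly far from it. The ordinary Sauer--Shelah lemma
counts these (Lemma~\ref{lem:count}). Functions that take intermediate values
are left out of the count, and a coin-tossing argument shows that this omission
is harmless (Lemma~\ref{lem:sample}). These two lemmas, each with a proof of a
few lines, supply both the weak learner and the sparsification of the ensemble.
For finite $p$, they also save a logarithmic factor in a recent bound of Zhang,
Yang and Wang \cite{ZYW} (Corollary~\ref{cor:finite}). Table~\ref{tab} lists
what each proof relies on.

\paragraph{Related work.}
The outline of our proof (a weak learner, the minimax theorem, then sampling in
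the dual class) is due to Moran and Yehudayoff \cite{MY}. Hanneke, Kontorovich
and Sadigurschi \cite{HKS} carried it over to realizable regression, using the
median boosting of K\'egl \cite{Kegl} and the entropy bound of Mendelson and
Vershynin \cite{MV}. We take the median from them. The proof in \cite{AHKS}
extends three results to tolerances that vary from point to point: the
interpolation theorem of Anthony and Bartlett \cite{AB}, the margin guarantee
of median boosting, and the sparsification step of \cite{HKS}. None of the
three is used here.

Two recent arguments are closest to ours. Aiyer et al.\ \cite[Lemma~5]{AMMSW}
give a direct real-valued analogue of \cite{MY} for realizable samples. It
invokes a scale-sensitive uniform convergence theorem, and its size is
polynomial in the inverse accuracy, so it does not give \eqref{eq:ahks}. Zhang,
Yang and Wang \cite{ZYW} eliminate the dual dimension for $p<\infty$. Their
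proof imports the weak learner of \cite{HKS}, and with it \cite{MV}, and does
not cover $p=\infty$. The encoding we use, by rounded values of a
near-minimizer, appears in their paper. In another direction, the
near-quadratic binary scheme of Cai et al.\ \cite{Cai}, combined with the
reductions of \cite{AHR}, gives a bound in terms of the pseudo-dimension. That
dimension can be infinite when \eqref{eq:ahks} is finite.

Treating intermediate values as undefined is an established idea
\cite{BL,AHHM}. Lemma~\ref{lem:sample} is a coarse uniform convergence
statement for the resulting partial classes, and what we contribute is its
short proof and its double use. An $\varepsilon$-net theorem for partial
classes is due to Bourneuf, Charbit and Thomass\'e \cite{BCT}, and Alon et al.\
\cite{AHMW} build on it, through covers and chaining, to obtain sharp uniform
convergence rates. Our proof of the lemma combines the ghost sample of Vapnik
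and Chervonenkis \cite{VC} with the idea of testing a random subset of
coordinates, as in the proof of Chernoff bounds by Impagliazzo and Kabanets
\cite{IK}.

\begin{table}[H]
\centering\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|p{6cm}|l|}
\hline
\textbf{Setting}&\textbf{Size}&\textbf{Proof relies on}&\textbf{Reference}\\
\hline\hline
Realizable, $p=\infty$&$\tilde O(dd^*)$&
Mendelson--Vershynin bound, median boosting&\cite{HKS}\\ \hline
Realizable, $p=\infty$&Polynomial in $1/\alpha$&
Scale-sensitive uniform convergence&\cite{AMMSW}\\ \hline
Agnostic, $p\in[1,\infty]$&$\tilde O(dd^*)$&
Interpolation theorem, median boosting, sparsification from \cite{HKS}&
\cite{AHKS}\\ \hline
Agnostic, $p<\infty$&$O(d\lambda^2\log(2/\alpha))$&
Weak learner from \cite{HKS}, median boosting&\cite{ZYW}\\ \hline
Agnostic, $p\in[1,\infty]$&$O(d(d^*+\lambda)\lambda)$&
Sauer--Shelah, minimax&This work\\ \hline
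Agnostic, $p<\infty$&$O(d\lambda\log(2/\alpha))$&
Sauer--Shelah, minimax&This work\\ \hline
\end{tabular}
\caption{\textbf{Approximate compression for regression.} Here $d$ and $d^*$
are the primal and dual fat-shattering dimensions at a scale proportional to
$\alpha/p$, and $\lambda=\log(2p/\alpha)$. For $p=\infty$, replace $p$ by $1$
in both expressions.}
\label{tab}
\end{table}

\section{Preliminaries}

Write $[m]=\{1,\dots,m\}$, and let $\cF\subseteq[0,1]^\cX$ be nonempty. For a
sample $S=((x_i,y_i))_{i\in[m]}$ in $\cX\times[0,1]$, put
\[
 L_p(f,S)=\frac1m\sum_{i=1}^m|f(x_i)-y_i|^p\quad(1\le p<\infty),\qquad
 L_\infty(f,S)=\max_{i\in[m]}|f(x_i)-y_i|.
\]
The median of $N$ numbers is the $\lceil N/2\rceil$-th smallest. An interval
containing more than half of the numbers contains their median.

\paragraph{Approximate compression schemes.}
We use the model of \cite{DMY,AHKS}. A compression map $\kappa$ sends $S$ to a
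sequence of examples from $S$ together with a bit string. The \emph{size} is
the maximum of the sum of the two lengths. A reconstruction map $\rho$ turns
this message into a function $\cX\to[0,1]$. The pair is an
\emph{$\alpha$-approximate agnostic scheme} if every sample $S$ satisfies
\[
 L_p(\rho(\kappa(S)),S)\le\inf_{f\in\cF}L_p(f,S)+\alpha .
\]

\paragraph{Complexity measures.}
A class $\cG\subseteq[0,1]^W$ \emph{$\gamma$-shatters} distinct points
$w_1,\dots,w_k\in W$ if there are $r_1,\dots,r_k\in[0,1]$ such that for each
$B\subseteq[k]$, some $g\in\cG$ has $g(w_j)\ge r_j+\gamma$ for $j\in B$ and
$g(w_j)\le r_j-\gamma$ for $j\notin B$. The largest such $k$ is
$\fat(\cG,\gamma)$. The dual class $\cF^*\subseteq[0,1]^\cF$ consists of the
maps $f\mapsto f(x)$ for $x\in\cX$, and
$\fat^*(\cF,\gamma)=\fat(\cF^*,\gamma)$.

\paragraph{Two classical facts.}
These are the only results we use without proof.
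\begin{itemize}
\item \emph{Sauer--Shelah lemma} \cite{Sauer,Shelah}. Let $1\le d\le k$. A
family of subsets of $[k]$ that shatters no set of size $d+1$ has at most
$(ek/d)^d$ members.
\item \emph{Minimax theorem} \cite{vN}. In a finite real matrix, suppose that
for each distribution on the columns some row has average at least $v$. Then
there is a distribution on the rows under which every column has average at
least $v$.
\end{itemize}

\section{Agnostic Compression for General Function Classes}\label{sec:main}

This section proves \eqref{eq:ahks} in the following form.

\begin{theorem}[Approximate agnostic compression]\label{thm:main}
Let $\cF\subseteq[0,1]^\cX$, $\alpha\in(0,1]$ and $p\in[1,\infty]$. Put
$\gamma=\alpha/(7p)$ if $p<\infty$, and $\gamma=\alpha/7$ if $p=\infty$.
Suppose that $d=\max\{1,\fat(\cF,\gamma)\}$ and $d^*=\fat^*(\cF,\gamma)$ are
finite. Then Algorithm~\ref{alg} is an $\alpha$-approximate agnostic
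compression scheme for the $\ell_p$ loss, of size
\[
 O\Bigl(d\,\Bigl(d^*+\log\frac1\gamma\Bigr)\log\frac1\gamma\Bigr).
\]
\end{theorem}

Let $\Gamma=\{0,\gamma,2\gamma,\dots\}\cap[0,1]$. Compression and
reconstruction share a rule $\Fit$, fixed before the sample is seen. To each
finite set $A\subseteq\cX\times\Gamma$ it assigns some $f\in\cF$ with
$|f(x)-t|\le\gamma$ for all $(x,t)\in A$, or an arbitrary member of $\cF$ if
there is no such $f$.

\begin{algorithm}[H]
\caption{Compression by a Median of Fitted Functions}\label{alg}
\textbf{Input:} $S=((x_i,y_i))_{i\in[m]}$.\\
\textbf{Parameters:} $b=\lceil\log_2|\Gamma|\rceil$, block length $n=1500d$,
number of blocks $N=1500(d^*+b)$.
\begin{enumerate}
\item Choose $f^\star\in\cF$ with
$L_p(f^\star,S)\le\inf_{f\in\cF}L_p(f,S)+\alpha/7$. Round each $f^\star(x_i)$
down to $t_i\in\Gamma$.
\item For a \emph{block} $I\in[m]^n$, write
$f_I=\Fit(\{(x_i,t_i):i\text{ occurs in }I\})$.
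\item Find blocks $I_1,\dots,I_N$ such that, for every $i\in[m]$, more than
half of the values $f_{I_1}(x_i),\dots,f_{I_N}(x_i)$ are within $5\gamma$ of
$t_i$.
\end{enumerate}
\textbf{Compression:} for each entry $i$ of each block, in order, the example
$(x_i,y_i)$ and $b$ bits naming $t_i$.\\
\textbf{Reconstruction:} apply $\Fit$ to each block, and output the pointwise
median $h$ of $f_{I_1},\dots,f_{I_N}$.
\end{algorithm}

The main task is to show that the blocks in Step~3 exist. We need one
definition and two lemmas, which are proved in Appendix~\ref{app}.

\begin{definition}[Partial concepts and their patterns]
A \emph{partial concept} on a finite set $Z$ is a pair $C=(C_0,C_1)$ of
disjoint subsets of $Z$. It \emph{realizes} $\sigma\in\{0,1\}^k$ on $w\in Z^k$
if $w_j\in C_{\sigma_j}$ for all $j\in[k]$. For a family $\cC$ of partial
concepts, $\Pi_\cC(k)$ is the maximum, over $w\in Z^k$, of the number of
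patterns $\sigma$ realized on $w$ by members of $\cC$.
\end{definition}

Note that $C$ realizes no pattern on $w$ if some $w_j$ lies outside
$C_0\cup C_1$.

\begin{lemma}[Sampling]\label{lem:sample}
Let $\cC$ be a family of partial concepts on $Z$, let $P$ be a distribution on
$Z$, and let $k\ge1$. Draw $z\sim P^{10k}$ and let $P_z$ be its empirical
distribution. With probability at least $1-\Pi_\cC(k)/1.1^k$,
\begin{equation}\label{eq:sample}
 P_z(C_0)+P(C_1)\le\tfrac65\qquad\text{for all }C\in\cC .
\end{equation}
\end{lemma}

\begin{lemma}[Counting]\label{lem:count}
Let $\cG\subseteq[0,1]^W$, let $D\ge\max\{1,\fat(\cG,\gamma)\}$ be an integer,
and put $k=150D$. Fix $w_1,\dots,w_k\in W$, centers
$c_1,\dots,c_k\in\mathbb R$, and $a\ge0$. There are at most
$4^{-D}\cdot1.1^k$ sets $B\subseteq[k]$ for which some $g\in\cG$ satisfies
\[
 |g(w_j)-c_j|>a+2\gamma\quad(j\in B),\qquad
 |g(w_j)-c_j|\le a\quad(j\notin B).
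\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Existence of the blocks.}
First take $Z=[m]$, and associate with each $f\in\cF$ the partial concept
\[
 C_0=\{i:|f(x_i)-t_i|\le\gamma\},\qquad C_1=\{i:|f(x_i)-t_i|>3\gamma\}.
\]
Lemma~\ref{lem:count}, with $\cG=\cF$, $D=d$ and $a=\gamma$, gives
$\Pi_\cC(k)/1.1^k\le1/4$ for $k=n/10$. By Lemma~\ref{lem:sample}, for every
distribution $P$ on $[m]$ some block $z=I$ satisfies \eqref{eq:sample}. The
constraints defining $f_I$ are met by $f^\star$, so they are met by $f_I$.
Thus the concept of $f_I$ has $P_I(C_0)=1$, and hence $P(C_1)\le1/5$. Since $P$
was arbitrary, the minimax theorem gives a distribution $Q$ on blocks with
\begin{equation}\label{eq:Q}
 Q\{I:|f_I(x_i)-t_i|\le3\gamma\}\ge\tfrac45\qquad\text{for every }i\in[m].
\end{equation}

Now take $Z=[m]^n$, and associate with each $i\in[m]$ the partial concept
\[
 C_0=\{I:|f_I(x_i)-t_i|>5\gamma\},\qquad C_1=\{I:|f_I(x_i)-t_i|\le3\gamma\}.
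\]
For a fixed $t\in\Gamma$, the patterns realized by the indices $i$ with $t_i=t$
are counted by Lemma~\ref{lem:count}, with $\cG=\cF^*$, $D=d^*+b$, $a=3\gamma$
and all centers equal to $t$. Summing over $t$ gives
$\Pi_\cC(k)/1.1^k\le2^b4^{-D}\le1/2$ for $k=N/10$. By Lemma~\ref{lem:sample}
and \eqref{eq:Q}, some $z=(I_1,\dots,I_N)$ has
\[
 Q_z(C_0)\le\tfrac65-\tfrac45<\tfrac12\qquad\text{for every }i\in[m].
\]
These are the blocks required in Step~3.

\emph{Correctness of the compression.}
The message determines $f_{I_1},\dots,f_{I_N}$. Their median satisfies
$|h(x_i)-t_i|\le5\gamma$, so $|h(x_i)-f^\star(x_i)|\le6\gamma$ for all $i$.
Replacing $f^\star$ by $h$ therefore raises $L_\infty$ by at most $6\gamma$.
For finite $p$ it raises $L_p$ by at most $6p\gamma$, because $h$ takes values
in $[0,1]$ and $u\mapsto u^p$ is $p$-Lipschitz on $[0,1]$. In both cases,
\[
 L_p(h,S)\le L_p(f^\star,S)+\tfrac67\alpha\le\inf_{f\in\cF}L_p(f,S)+\alpha .
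\]

\emph{Size of the compression.}
The message has $nN$ examples and $nNb$ bits, and $b=O(\log(1/\gamma))$.
\end{proof}

\section{Variants of the Scheme}

Theorem~\ref{thm:main} does not depend on this section.

\subsection{Finding the Blocks in $O(\log m)$ Rounds}

The scheme of \cite{AHKS} is produced by $O(\log m)$ rounds of boosting
followed by random sampling. Ours can be produced in the same way, by replacing
the minimax theorem with the standard multiplicative weights argument
\cite{FS}.

Give each index weight $1$ and run $T=\lceil30\log_2(2m)\rceil$ rounds. In each
round, take a block $I$ for which the indices with $|f_I(x_i)-t_i|>3\gamma$
carry at most a fifth of the weight, and double their weights. If an index is
doubled $s$ times, then $2^s\le m(6/5)^T$, so
$s/T\le1/30+\log_2(6/5)<3/10$. For the uniform distribution $Q$ on these $T$
blocks, the left side of \eqref{eq:Q} thus exceeds $7/10$, which still gives
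$Q_z(C_0)<1/2$.

Each random draw in the proof succeeds with probability at least $1/2$, and the
property needed from it can be tested on $S$. Given $f^\star$, Step~3 therefore
takes $O(\log m)$ calls to $\Fit$ in expectation.

\subsection{Compression without the Dual Class for $p<\infty$}

As observed in \cite{ZYW}, an average loss tolerates a small fraction of
inaccurate points, which makes the dual class unnecessary.

\begin{corollary}\label{cor:finite}
For $p<\infty$, with $\gamma$ and $d<\infty$ as in Theorem~\ref{thm:main},
there is an $\alpha$-approximate agnostic scheme of size
$O(d\log(2/\alpha)\log(1/\gamma))$.
\end{corollary}

\begin{proof}
Take $N=O(\log(2/\alpha))$ with $(4/5)^{N/2}\le2\alpha/7$, and draw $N$ blocks
independently from the distribution $Q$ in \eqref{eq:Q}. For each $i$, the
probability that at least half of the fitted functions miss $t_i$ by more than
$3\gamma$ is at most $2^N5^{-N/2}\le2\alpha/7$. So for some outcome, their
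median $h$ is within $4\gamma$ of $f^\star$ on all but a $2\alpha/7$ fraction
of the sample. Pointwise losses lie in $[0,1]$, whence
$L_p(h,S)\le L_p(f^\star,S)+4p\gamma+2\alpha/7=L_p(f^\star,S)+6\alpha/7$.
Encode the blocks as before.
\end{proof}

\begin{remark}
Some authors, including those of \cite{ZYW}, require the retained examples to
form a subsequence of $S$. In that case, store each selected example once, with
its $b$ bits. Each $f_I$ depends only on a set of at most $n$ of the at most
$nN$ stored examples, and $\lceil n\log_2(eN)\rceil$ bits specify this set. The
size becomes $O(nN(b+\log N))$, so \eqref{eq:ahks} and
Corollary~\ref{cor:finite} both hold in this model too.
\end{remark}

\section{Open Problems}

For binary classes, the dual dimension can now be avoided altogether
\cite{Cai}. For regression, our argument still needs it when $p=\infty$.

\paragraph{Open Problem: Polynomial Compression for the $\ell_\infty$ Loss.}
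Is there a universal $c>0$ such that every $\cF\subseteq[0,1]^\cX$ has an
$\alpha$-approximate agnostic scheme for the $\ell_\infty$ loss of size
polynomial in $\fat(\cF,c\alpha)$ and $\log(1/\alpha)$? A closely related
question, about reductions to binary compression, is raised in \cite{AHR}.

\appendix
\section{Proofs of the Lemmas in Section~\ref{sec:main}}\label{app}

\paragraph{Sampling.}
The idea is that a concept violating \eqref{eq:sample} matches fair coin tosses
too often.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
After drawing $z$, do the following for $j=1,\dots,k$. Toss a fair coin
$\sigma_j$. If $\sigma_j=0$, choose uniformly a position of $z$ that has not
been chosen before, and let $w_j$ be its entry. If $\sigma_j=1$, let $w_j$ be a
fresh draw from $P$. Let $E$ be the event that some member of $\cC$ realizes
$\sigma$ on $w$.

Given $\sigma$ and the chosen positions, $w$ has law $P^k$. Hence $w$ is
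independent of $\sigma$, and $\Pr(E)\le\Pi_\cC(k)/2^k$.

Now condition instead on a $z$ for which \eqref{eq:sample} fails, and fix a
violating $C$. Before step $j$, fewer than a tenth of the positions of $z$ have
been chosen. So whatever happened in the earlier steps, $w_j\in C_{\sigma_j}$
with conditional probability at least
\[
 \frac12\Bigl(P_z(C_0)-\frac1{10}\Bigr)+\frac12P(C_1)\ \ge\ \frac{1.1}{2}.
\]
Thus $\Pr(E)\ge(1.1/2)^k\Pr(\text{\eqref{eq:sample} fails})$. Comparing the two
bounds on $\Pr(E)$ proves the lemma.
\end{proof}

\paragraph{Counting.}
Deviations above and below the centers are counted separately.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For each admissible $B$, fix a witness $g$ and split $B=B^+\cup B^-$ according
to the sign of $g(w_j)-c_j$. With $r_j=c_j+a+\gamma$, we have
\[
 g(w_j)\ge r_j+\gamma\quad(j\in B^+),\qquad
 g(w_j)\le r_j-\gamma\quad(j\notin B^+).
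\]
Suppose that the sets $B^+$ shatter $J\subseteq[k]$. The points $w_j$, $j\in J$,
are distinct, since if $w_j=w_l$ and $r_j\le r_l$, then $l\in B^+$ forces
$j\in B^+$. Each $r_j$, $j\in J$, lies between two function values, hence in
$[0,1]$. So $\cG$ $\gamma$-shatters these points, and $|J|\le D$.

By the Sauer--Shelah lemma, there are at most $(150e)^D$ sets $B^+$. The same
holds for the sets $B^-$, using $r_j=c_j-a-\gamma$. There are therefore at most
$(150e)^{2D}$ sets $B$, and the claim follows from
$4(150e)^2<10^6<1.1^{150}$.
\end{proof}

\end{document}
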